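# One Bias Vector Makes a Random Recurrent Network Universal

Claude

*Autonomous unpublished manuscript*

### Reduction, Existence, and Realization

**Abstract.** Recurrent networks with frozen random weights can imitate dynamical systems when their biases are tuned, but the known guarantee lets the width grow with the target and the accuracy. We show that, for sigmoidal activations, the width need not grow at all. Draw the recurrent matrix once, with width and gain at least polynomial in the number of inputs and state variables (up to logarithmic factors). With high probability, and for almost all input and output matrices, there is one constant bias vector under which the network approximates every controlled differential equation of that dimension, to every accuracy. The target is selected by the initial state alone, and one further scalar sets the units of time and amplitude. The main step shows that a bias can place a random network exactly at a degenerate equilibrium with any prescribed quadratic normal form. As consequences, the same fixed network approximates every continuous function, every continuous trajectory, and every discrete-time system of suitable dimension.

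## 1 Introduction

Recurrent networks have long been known to approximate dynamical systems when all their weights are trained [5]. Reservoir computing showed that much of this training can be omitted: the recurrent weights may be random, provided that a linear readout is fitted [9, 7]. In both settings, accuracy is obtained by adding neurons.

More recent work freezes the weights and adapts the biases. This is used in fine-tuning [1], and it is related to models in which a neural circuit changes its behaviour by modulating its gains [17]. Giannou, Rajput and Papailiopoulos [6] proved that tuning the normalization layers of a random network reproduces any sufficiently smaller network. Williams et al. [21] proved that a random recurrent network, with tuned biases and a chosen initial state, approximates a given dynamical system over a finite horizon. Their width depends on the system and on the accuracy, and they leave open how it must scale with performance.

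Prompting offers another way to steer a fixed model. Petrov et al. [14] construct recurrent networks of fixed size which a prompt turns into an approximation of any continuous function. Their weights are designed by hand, and their prompt grows with the accuracy. Hsu and Lai [8] obtain universality for random transformers with task-dependent soft prompts. There are also fixed networks which read a program from their initial data [16, 3], and networks of fixed size with a special activation [13]. These rely on precisely chosen weights or activations.

The obstacle to combining fixed size with random weights is precision. A wide random matrix contains an approximate copy of a designed network, but the error of that copy is fixed once the matrix is drawn. We remove this obstacle for sigmoidal networks by working near a degenerate equilibrium. There, only finitely many Taylor coefficients affect the limiting dynamics, and the bias can set all of them exactly. This settles the scaling question when the units of time and amplitude are free: neither the width nor the bias has to depend on the target or the accuracy. To our knowledge, it is the first universality theorem for random frozen weights in which the number of tuned real parameters is bounded.

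Section 2 fixes the model and the class of targets.

Section 3 states the universality theorem and the three results behind it. A reduction theorem shows that the network follows a quadratic differential equation near a neutral equilibrium. An existence theorem provides one quadratic equation which is universal through its initial condition. A realization theorem, which is the main technical contribution, shows that every quadratic equation occurs exactly in a random network of polynomial width.

Section 4 applies these results to functions, trajectories and discrete-time systems, and discusses the hypotheses. The proofs are in the appendices.

## 2 Background and Preliminaries

### Recurrent Networks

**Definition 1 (Sigmoid).** A function $\sigma\in C^2(\mathbb R)$ is a *sigmoid* if $\sigma'$ is positive and tends to $0$ at $\pm\infty$, and $\sigma''$ is positive to the left of some point and negative to its right.

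**Example 1.** The hyperbolic tangent, the logistic function, the arctangent and the error function are sigmoids.

We fix a sigmoid and write $\bar g=\max\sigma'$. Each value in $(0,\bar g)$ is taken by $\sigma'$ at exactly two points. These depend continuously on the value, and $\sigma''$ has opposite signs at them.

A recurrent network of width $N$, with $p$ inputs and $n$ outputs, is the recursion

$$r_{t+1}=(1-\alpha)r_t+\alpha\,\sigma(Wr_t+Ux_t+b), \tag{1}$$

with readout $Vr_t$. Here $W\in\mathbb R^{N\times N}$, $U\in\mathbb R^{N\times p}$, $V\in\mathbb R^{n\times N}$ and $\alpha\in(0,1]$. The case $\alpha=1$ is the standard recurrent network. The bias $b$ does not depend on $t$.

Our random matrix is $W=sG$, where $s>0$ and $G$ has i.i.d. sub-Gaussian entries of mean $0$ and variance $1$. The number $s\sqrt N$ is called the *gain* of the network.

We parametrize biases by equilibria. For $z\in\mathbb R^N$, the bias $b=z-W\sigma(z)$ makes $\sigma(z)$ a fixed point of (1) at zero input.

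**Definition 2 (Rescaled Run).** Fix $z\in\mathbb R^N$ and $b=z-W\sigma(z)$. Given $\xi\in\mathbb R^N$, $h>0$ and $u\in C([0,1],\mathbb R^p)$, run (1) with

$$r_0=\sigma(z)+h\xi,\qquad x_t=h^2u(\alpha ht).$$

The *rescaled output* is

$$y^h_t(\xi,u)=h^{-1}V\big(r_t-\sigma(z)\big),\qquad 0\le t\le 1/(\alpha h).$$

Thus $h$ changes the units and the sampling rate, but nothing inside the network.

### Controlled Differential Equations

**Definition 3 (Task).** A *task* consists of a locally Lipschitz map $F:\mathbb R^{1+n+p}\to\mathbb R^n$, a point $y_0\in\mathbb R^n$, and a compact set $\mathcal U\subset C([0,1],\mathbb R^p)$, such that the solutions $y^u$ of

$$\dot y=F(\tau,y,u(\tau)),\qquad y(0)=y_0,$$

exist on $[0,1]$ and are bounded uniformly in $u\in\mathcal U$.

Any other finite horizon reduces to $[0,1]$ by rescaling $F$.

**Definition 4 (Quadratic System).** A *quadratic system* of dimension $m$ is a triple $(Q,B,L)$, where $Q:\mathbb R^m\to\mathbb R^m$ is a homogeneous quadratic map, $B\in\mathbb R^{m\times p}$, and $L\in\mathbb R^{n\times m}$ has rank $n$. Its state obeys

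$$\dot X=Q(X)+Bu, \tag{2}$$

and its output is $LX$. An initial value $X_0$ is *admissible* for $\mathcal U$ if the solutions $X^u$ starting there exist on $[0,1]$ and are bounded uniformly in $u\in\mathcal U$.

### Neutral Equilibria

**Definition 5 (Reduced System).** Let $D=\operatorname{diag}\sigma'(z)$ and $J=DW$. We call $z$ *neutral of rank $m$* if $1$ is a semisimple eigenvalue of $J$ of multiplicity $m$ and all other eigenvalues lie in the open unit disc. Write the spectral projection for the eigenvalue $1$ as $\phi\psi$, where $\phi\in\mathbb R^{N\times m}$ and $\psi\phi=I_m$. The triple

$$Q(X)=\tfrac12\psi\big(\sigma''(z)\odot W\phi X\odot W\phi X\big),\qquad B=\psi DU,\qquad L=V\phi \tag{3}$$

is a *reduced system* at $z$.

**Notational Conventions.** Scalar functions act on vectors coordinatewise, and $\odot$ is the coordinatewise product. Matrix norms are operator norms. A quadratic map and its symmetric bilinear form are denoted by the same letter. The letter $C$ denotes constants depending only on $\sigma$ and the law of $G_{11}$.

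## 3 Main Results

In the first theorem, the width, the weights and the bias are all fixed before the task and the accuracy are given.

**Theorem 1 (Universality: One Bias Serves All Tasks).** *There is a constant $C$ with the following property. Let $n,p\ge1$, $d=n+p$ and $\delta\in(0,1)$, and suppose that*

$$N\ge(d/\delta)^C,\qquad s\sqrt N\ge(d\log N)^C. \tag{4}$$

*With probability at least $1-\delta$ over $W$, for all $(U,V)$ outside a proper algebraic subset, there is $z\in\mathbb R^N$ such that the following holds. For every $\alpha\in(0,1]$, every task and every $\varepsilon>0$, there is $\xi\in\mathbb R^N$ with*

$$\limsup_{h\downarrow0}\ \sup_{u\in\mathcal U}\ \max_{0\le t\le1/(\alpha h)}\big|y^h_t(\xi,u)-y^u(\alpha ht)\big|<\varepsilon .$$

**Example 2.** Suppose that all entries of $U,V,W$ are independent and uniform on a fixed symmetric interval, as in [21]. Then $(U,V)$ avoids the exceptional set almost surely, and both conditions in (4) hold once $N$ exceeds a polynomial in $d/\delta$.

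The first ingredient describes the network near a neutral equilibrium. It is an elementary form of centre manifold reduction.

**Theorem 2 (Reduction: Neutral Networks Follow Quadratic Systems).** *Let $z$ be neutral, with reduced system (3). Let $\mathcal U\subset C([0,1],\mathbb R^p)$ be compact and let $X_0$ be admissible for it. Then*

$$\lim_{h\downarrow0}\ \sup_{u\in\mathcal U}\ \max_{0\le t\le1/(\alpha h)}\big|y^h_t(\phi X_0,u)-LX^u(\alpha ht)\big|=0 .$$

Quadratic systems of a given dimension form a finite-dimensional family. Nevertheless, one of them suffices for all tasks.

**Theorem 3 (Existence: A Universal Quadratic System).** *For all $n,p\ge1$ there is a quadratic system $(Q,B,L)$ of dimension $m\le(n+p)^C$ with the following property. For every task and every $\varepsilon>0$, there is an admissible $X_0$ such that*

$$\sup_{u\in\mathcal U}\ \max_{\tau\in[0,1]}|LX^u(\tau)-y^u(\tau)|<\varepsilon .$$

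The target is stored in the digits of the initial condition and read off along an orbit of an expanding circle map. The tools for this theorem are classical. We use a variant of Boshernitzan's universal formula [2]; see also the universal differential equation of Bournez and Pouly [4]. We pass to several variables by Kolmogorov's theorem [12], as Maiorov and Pinkus do [13], and lower the degree by adjoining monomials, as in [11].

A small error in $Q$ could destroy the universality in Theorem 3, because the initial values it uses have no common bound. The next theorem shows that no error has to be made.

**Theorem 4 (Realization: Random Networks Contain Every Quadratic System).** *There is a constant $C$ with the following property. Let $m\ge n\ge1$, $p\ge1$ and $\delta\in(0,1)$, and suppose that (4) holds with $d=m+p$. With probability at least $1-\delta$ over $W$, for all $(U,V)$ outside a proper algebraic subset, every quadratic system of dimension $m$ is exactly a reduced system at some neutral $z\in\mathbb R^N$ of rank $m$.*

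Prescribing dynamics on a centre manifold is a method of Poláčik [15]; see Vakulenko [19] for networks with designed couplings. Universality through rescaled iterates of one map is studied by Turaev [18]. Programming a small matrix by a diagonal scaling between two random matrices is used in [6]. Here the couplings cannot be designed, and the neurons that do the programming belong to the same recurrent loop as those being programmed. We therefore have to control the entire spectrum while imposing exact first- and second-order conditions.

## 4 Applications

Throughout this section, $W,U,V$ and $z$ are fixed so that the conclusion of Theorem 1 holds.

### 4.1 Functions and Trajectories

With a constant input, (1) is a deep network in which one layer is repeated.

**Corollary 1 (A Repeated Random Layer is Universal).** *Let $K\subset\mathbb R^p$ be compact, $f\in C(K,\mathbb R^n)$ and $\varepsilon>0$. Identify $x\in K$ with the constant input equal to $x$. There are $\xi$ and $h$ such that, for $T=\lfloor1/(\alpha h)\rfloor$,*

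$$\sup_{x\in K}|y^h_T(\xi,x)-f(x)|<\varepsilon .$$

With no input, the network generates trajectories.

**Corollary 2 (Every Trajectory Comes from an Initial State).** *For every $g\in C([0,1],\mathbb R^n)$ and $\varepsilon>0$, there are $\xi$ and an arbitrarily small $h>0$ such that $|y^h_t(\xi,0)-g(\alpha ht)|<\varepsilon$ for all $t\le1/(\alpha h)$.*

**Remark 1.** When $\alpha=1$ and $h$ is small, the initial state $r_0$ can be reached from the zero state in one step, using the bias $\sigma^{-1}(r_0)$. In the language of prompting, one soft token in $\mathbb R^N$ suffices, whatever the accuracy.

### 4.2 Discrete-Time Systems

The targets in [21] evolve in discrete time. They are covered by holding each input for many steps of the network. For $\mathbf x=(x_0,\dots,x_{T-1})$, let $u_{\mathbf x}$ equal $x_j$ on the first half of $[j/T,(j+1)/T]$. On the second half, let it pass linearly from $x_j$ to $x_{j+1}$, where $x_T=x_{T-1}$.

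**Corollary 3 (Width Independent of the Horizon).** *Suppose that $n=2q$. Let $H:\mathbb R^{q+p}\to\mathbb R^q$ be continuous, let $K\subset\mathbb R^p$ be compact, and fix $w_0\in\mathbb R^q$, $T\ge1$ and $\varepsilon>0$. Put $w_{j+1}=H(w_j,x_j)$. There are $\xi$ and $h$ such that, for all $\mathbf x\in K^T$ and $j\le T$, the first $q$ coordinates of $y^h_{\lfloor j/(\alpha hT)\rfloor}(\xi,u_{\mathbf x})$ are within $\varepsilon$ of $w_j$.*

### 4.3 The Role of Time and Gain

**Remark 2 (Running Time Must Grow).** For $\sigma=\tanh$, networks of bounded width run for a bounded number of steps have finite VC dimension, even if all weights are trained [10]. They are therefore not dense in $C([0,1])$. At fixed width, the slowing of time in Corollary 1 cannot be avoided.

**Remark 3 (Some Gain is Needed).** If $\bar g\|W\|<1$, then (1) is a uniform contraction in $r_t$. Rescaled outputs with the same $\xi$ and different bounded inputs then differ by $O(h)$, so the conclusion of Theorem 1 fails. Since $\|W\|\le Cs\sqrt N$ with high probability, a lower bound on the gain is necessary. We do not know whether a constant gain suffices.

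## 5 Conclusion

A random sigmoidal recurrent network of polynomial width and sufficient gain becomes universal after one choice of its constant bias. After that choice, each target needs only an initial state and a scale. The reason is that the bias can realize any quadratic normal form exactly, and one such normal form is universal.

These results concern expressivity. We give no bound on the running time or numerical precision needed for a given accuracy, and no training algorithm. The exponents in (4) are large and have not been optimized. The proof uses the curvature of the activation and does not cover ReLU.

## Appendix A. Proofs of Main Results

**Proof of Theorem 1.** Let $(Q,B,L)$ be the system of Theorem 3. Its dimension is polynomial in $n+p$, so Theorem 4 applies when the constant in (4) is large enough. Choose $z$ with this reduced system. Given a task and $\varepsilon$, take $X_0$ from Theorem 3, put $\xi=\phi X_0$, and apply Theorem 2. ∎

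### A.1 Reduction

**Proof of Theorem 2.** Write $r_t=\sigma(z)+h\xi_t$, $A=(1-\alpha)I+\alpha J$ and $\Pi=\phi\psi$. Neutrality gives

$$\psi A=\psi,\qquad \sum_{j\ge0}\|A^j(I-\Pi)\|<\infty .$$

The argument of $\sigma$ in (1) is $z+hW\xi_t+h^2Uu(\alpha ht)$. By Taylor's theorem,

$$\xi_{t+1}=A\xi_t+\alpha h\Big(\tfrac12\sigma''(z)\odot W\xi_t\odot W\xi_t+DUu(\alpha ht)+o(1)\Big) \tag{5}$$

as $h\downarrow0$, uniformly for $u\in\mathcal U$ and bounded $\xi_t$.

Let $R$ bound $|\phi X^u(\tau)|$ for all $u$ and $\tau$. Let $t_*$ be the first step with $|\xi_t|>R+1$, or the last step of the run if there is none. Since $(I-\Pi)\xi_0=0$, summing (5) gives $(I-\Pi)\xi_t=O(h)$ for $t\le t_*$. Hence $X_t=\psi\xi_t$ satisfies

$$X_{t+1}=X_t+\alpha h\big(Q(X_t)+Bu(\alpha ht)+o(1)\big),\qquad t<t_* .$$

The samples $X^u(\alpha ht)$ satisfy a recursion of the same form, because $\mathcal U$ is equicontinuous. The map $Q$ is Lipschitz on bounded sets, so the discrete Gronwall inequality gives $X_t-X^u(\alpha ht)=o(1)$. Therefore

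$$\xi_t=\phi X^u(\alpha ht)+o(1),$$

uniformly in $u$ and $t\le t_*$. For small $h$ this forces $|\xi_{t_*}|\le R+1$, so $t_*$ is the last step. Applying $V$ proves the theorem. ∎

### A.2 Existence

**Lemma 1.** *There is a polynomial vector field $P$ on $\mathbb R^{11}$ such that the first coordinates of the solutions of $\dot Z=P(Z)$ defined on all of $\mathbb R$ are dense in $C(I)$, for every compact interval $I$.*

**Proof.** For real parameters with $0<\rho<1$, consider

$$\varphi(t)=c+A\int_0^t\frac{1-\rho^2}{1+2\rho\cos\omega\tau+\rho^2}\,\cos E(\tau)\,d\tau,\qquad E(t)=E_0e^{\kappa t}.$$

Differentiation shows that the vector

$$\Big(\varphi,\ \cos\omega t,\ \sin\omega t,\ (1+2\rho\cos\omega t+\rho^2)^{-1},\ E,\ \cos E,\ \sin E,\ A,\ \rho,\ \omega,\ \kappa\Big)$$

solves an autonomous polynomial equation whose coefficients do not depend on the parameters. By translation, it suffices to approximate an $A$-Lipschitz function $f$ on an interval $[0,S]$.

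Divide $[0,S]$ into $M$ cells of length $\ell$. Write the increment of $f$ on cell $j\in\{0,\dots,M-1\}$ as $A\ell\cos2\pi\theta_j$, with $\theta_j\in[0,\frac12]$. For an integer $\beta\ge2$, put

$$x=\sum_{j=0}^{M-1}\lfloor\beta\theta_j\rfloor\,\beta^{-j-1}.$$

Then $\beta^jx$ is within $1/\beta$ of $\theta_j$ modulo $1$. Choose $c=f(0)$, $\omega=2\pi/\ell$ and $E(t)=2\pi x\beta^{t/\ell-1/2}$.

The fraction under the integral is a Poisson kernel. It is positive, has mass $\ell$ on each cell, and concentrates at the midpoints as $\rho\uparrow1$. The increment of $\varphi$ on cell $j$ therefore tends to $A\ell\cos(2\pi\beta^jx)$. Both $f$ and $\varphi$ vary by at most $A\ell$ on a cell. Thus

$$\limsup_{\rho\uparrow1}\ \max_{[0,S]}|\varphi-f|\le2A\ell+2\pi AS/\beta ,$$

which is arbitrarily small for large $M$ and $\beta$. ∎

**Proof of Theorem 3.** *Step 1: Recovering the input.* Introduce $a_1,a_2,v_1,v_2,v\in\mathbb R^p$, all initially zero, and a constant $K>0$. Let

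$$\dot a_1=u,\qquad\dot a_2=a_1,\qquad\dot v_1=g_1,\qquad\dot v_2=g_2,\qquad\dot v=K(g_2-v),$$

where $g_1=K(a_2-v_1)$ and $g_2=K(g_1-v_2)$. Define

$$(\mathcal Lg)(\tau)=\int_0^\tau Ke^{-K(\tau-t)}g(t)\,dt .$$

If $g(0)=0$, then $K(g-\mathcal Lg)=(\mathcal Lg)'=\mathcal L(g')$. It follows that $g_1=\mathcal La_1$, $g_2=\mathcal L^2u$ and $v=\mathcal L^3u$. In particular, $\|v\|_\infty\le\|u\|_\infty$. The operators $\mathcal L$ are contractions of $L^1([0,1])$ which converge strongly to the identity as $K\to\infty$. Hence $v\to u$ in $L^1$, uniformly on the compact set $\mathcal U$.

*Step 2: Approximating the vector field.* Let $R$ bound all $|y^u|$ and $|u|$. Put $d'=1+n+p$, and take a cube in $\mathbb R^{d'}$ containing $[0,1]\times\{|y|\le R+1\}\times\{|v|\le R\}$. Kolmogorov's theorem [12] states that every continuous real function on this cube has the form

$$\sum_{q=0}^{2d'}\chi_q\Big(\sum_{i=1}^{d'}\varphi_{qi}(\zeta_i)\Big)$$

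with continuous univariate functions $\chi_q,\varphi_{qi}$. Apply it to each component of $F$. Approximate the inner functions using Lemma 1, and likewise the outer functions on slightly enlarged intervals. This gives a smooth map $\hat F$ of the same form, within any prescribed $\varepsilon'$ of $F$ on the cube.

Let $\hat y$ solve $\dot{\hat y}=\hat F(\tau,\hat y,v)$ with $\hat y(0)=y_0$. If $\lambda$ is a Lipschitz constant of $F$ on the cube, Gronwall's inequality gives

$$|\hat y-y^u|\le e^\lambda\big(\varepsilon'+\lambda\|v-u\|_{L^1}\big)$$

as long as $|\hat y|\le R+1$. Choose $\varepsilon'$ and $K$ so that the right side is at most $\frac12\min(1,\varepsilon)$ for all $u\in\mathcal U$. The bound then holds on all of $[0,1]$.

*Step 3: A fixed polynomial system.* Put $\zeta=(\tau,\hat y,v)$. Each univariate function in $\hat F$ is the first coordinate of a solution $Z$ from Lemma 1. Adjoin this entire solution, evaluated at the argument of that function, to the state. Let $Y$ consist of these vectors together with $\zeta,a_2,v_1,v_2$ and $K$. It has $O((n+p)^3)$ coordinates.

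Each $\dot\zeta_i$ is a polynomial in $Y$; in particular, $\dot{\hat y}$ is a sum of first coordinates of outer vectors. An inner vector $Z_{qi}$ and an outer vector $Z_q$ have time derivatives

$$P(Z_{qi})\,\dot\zeta_i\qquad\text{and}\qquad P(Z_q)\sum_iP_1(Z_{qi})\,\dot\zeta_i ,$$

where $P_1$ is the first component of $P$. Consequently,

$$\dot Y=\mathcal R(Y)+\iota a_1,\qquad\dot a_1=u,$$

where $\iota$ is the inclusion into the $a_2$-coordinates. The polynomial map $\mathcal R$ depends only on $n,p$, and its degree is at most an absolute constant $\nu$. The task enters only through $Y(0)$, which does not depend on $u$. All coordinates are bounded uniformly in $u\in\mathcal U$.

*Step 4: Lowering the degree.* Let $X$ consist of $a_1$ and all monomials in $Y$ of degree at most $\nu$, including $1$. Its dimension is at most $(n+p)^C$. Such a monomial $\mu$ has derivative

$$\nabla\mu\cdot\mathcal R(Y)+\nabla\mu\cdot\iota a_1 .$$

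The first term has degree less than $2\nu$, so it is a linear combination of products of two coordinates of $X$. The second term also has this form. Fixing these expressions defines $Q$, whose $a_1$-components are zero. Let $B$ insert $u$ into the equation for $a_1$, and let $L$ select $\hat y$. Then $X$ solves (2), and Step 2 gives the required bound. ∎

### A.3 Realization

We first make $1$ an eigenvalue of multiplicity $k>m$. We then move $k-m$ of these eigenvalues into the unit disc. The freedom in choosing the eigenvectors that remain is enough to prescribe the reduced system.

Put

$$k=m+\tfrac12m(m+1)+p,\qquad\Lambda=k\log^4N .$$

By enlarging the constant in Theorem 4, we may assume that $N\ge\Lambda^{24}$ and that $\Lambda$ exceeds any required constant. Until the last step of the proof, implicit constants depend only on the law of $G_{11}$.

Call the first $k$ neurons the *core* and the remaining $R=N-k$ the *pool*. Split the pool into sets $\mathcal P_1,\mathcal P_2$ of sizes $R_1,R_2\ge N/3$. With the core first, write

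$$G=\begin{pmatrix}G_{00}&G_{01}\\G_{10}&G_{11}\end{pmatrix}.$$

For $i$ in the pool, let $a_i\in\mathbb R^k$ be its column in $G_{01}$ and $c_i^\top$ its row in $G_{10}$. Set $w_i=1$ for $i\in\mathcal P_1$. For $i\in\mathcal P_2$, set

$$\tilde c_i=R_1^{-1/2}\sum_{j\in\mathcal P_1}G_{ij}c_j,\qquad w_i=1+\frac{a_i^\top\tilde c_i}{4\Lambda}.$$

Finally, with sums over the pool and $M\in\mathbb C^{k\times k}$, define

$$S_1=\frac1R\sum_iw_ia_ic_i^\top,\qquad S_2(M)=\frac1R\sum_i(a_i^\top Mc_i)\,a_ic_i^\top-M,$$

$$S_3=\frac1{\sqrt{R_1}\,R_2}\sum_{i,j}w_iw_jG_{ij}\,a_ic_j^\top-\frac I{4\Lambda}.$$

**Lemma 2.** *With probability at least $1-Ck^4N^{-1/2}$, the following hold:*

1. *$\|G\|\le C\sqrt N$, all $|G_{ij}|\le\log N$, and all $|a_i|^2,|c_i|^2,|\tilde c_i|^2\le\Lambda$;*
2. *$\|S_1\|,\|S_3\|\le N^{-1/4}$, and $\|S_2(M)\|\le\sqrt k\,N^{-1/4}\|M\|$ for every $M$.*

**Proof.** The bound $\|G\|\le C\sqrt N$ fails with probability at most $2e^{-N}$ [20, Theorem 4.4.5]. An entry exceeds $\log N$ in modulus with probability at most $2e^{-c\log^2N}$. Conditionally on vectors $c_j$ whose entries obey this bound, each coordinate of $\tilde c_i$ is sub-Gaussian with parameter $C\log N$. It therefore exceeds $\log^2N$ in modulus with probability at most $2e^{-c\log^2N}$. A union bound proves the first assertion.

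For the second, all fixed moments of $w_i$ and of the coordinates of $\tilde c_i$ are bounded by constants. We claim that each entry of $S_1$ and $S_3$, and each of the $k^4$ coefficients of the linear map $S_2$, has second moment $O(1/N)$.

- In $S_1$, the terms from $\mathcal P_1$ are independent and centred. The vectors $c_i$ with $i\in\mathcal P_2$ are independent of one another and of all the $w_j$ and $a_j$. The terms from $\mathcal P_2$ are therefore centred and orthogonal.
- Each coefficient of $S_2$ is an average of i.i.d. centred variables, because $a_i$ and $c_i$ are independent and have identity covariance.
- In $S_3$, the entries $G_{ij}$ with $(i,j)\notin\mathcal P_2\times\mathcal P_1$ are independent of all the other factors. These terms contribute a second moment $O(N^2/N^3)$. The other terms sum to $R_2^{-1}\sum_{i\in\mathcal P_2}w_ia_i\tilde c_i^\top$. Conditionally on $(c_j)_{j\in\mathcal P_1}$, this is an i.i.d. average with mean $\Sigma/(4\Lambda)$, where $\Sigma=R_1^{-1}\sum_{j\in\mathcal P_1}c_jc_j^\top$. The entries of its deviation from this mean, and those of $\Sigma-I$, have second moment $O(1/N)$.

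By Markov's inequality, the sum of the squares of all these quantities is at most $N^{-1/2}$, except with probability $Ck^4N^{-1/2}$. The Frobenius norm of $M$ is at most $\sqrt k\|M\|$, so the second assertion follows. ∎

This event has probability at least $1-\delta$, and the rest of the argument is deterministic. Set

$$\theta=\Lambda^{-3}N^{-1/2},\qquad\gamma=\frac{2\Lambda}{\theta^2\sqrt{R_1}\,R_2}\asymp\Lambda^7N^{-1/2},\qquad\beta=\frac1{\gamma\theta R}\asymp\Lambda^{-4}.$$

For $\|M\|\le2$, define a diagonal matrix on the pool and a full matrix by

$$\Delta_M=\theta\operatorname{diag}\big(w_i+\beta\,a_i^\top Mc_i\big),\qquad J_M=\begin{pmatrix}\gamma I&0\\0&\Delta_M\end{pmatrix}G .$$

Here $w_i\in[\frac34,\frac54]$ and $|\beta a_i^\top Mc_i|=O(\Lambda^{-3})$. For real $M$, the diagonal entries of $\Delta_M$ thus lie in $[\theta/2,2\theta]$. By the assumption on the gain, the diagonal entries of

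$$D_M=s^{-1}\operatorname{diag}(\gamma I,\Delta_M)$$

lie in $(0,\bar g)$. Hence $J_M=D_MW$ and $D_M=\operatorname{diag}\sigma'(z)$, with two choices for each coordinate of $z$.

We have $\|\Delta_MG_{11}\|=O(\Lambda^{-3})$. For $|\lambda|\ge\frac12$ we may therefore define

$$T_M(\lambda)=\gamma G_{00}+\gamma G_{01}(\lambda I-\Delta_MG_{11})^{-1}\Delta_MG_{10}.$$

By the Schur complement formula, the eigenvalues of $J_M$ in this region are the zeros of $\det(\lambda I-T_M(\lambda))$, with multiplicities. Put also

$$\phi_M=\begin{pmatrix}I\\(I-\Delta_MG_{11})^{-1}\Delta_MG_{10}\end{pmatrix},\qquad\psi_M=\begin{pmatrix}I&\gamma G_{01}(I-\Delta_MG_{11})^{-1}\end{pmatrix}.$$

Multiplying out gives

$$(I-J_M)\phi_M=\begin{pmatrix}I-T_M(1)\\0\end{pmatrix},\qquad\psi_M(I-J_M)=\begin{pmatrix}I-T_M(1)&0\end{pmatrix},\qquad\psi_M\phi_M=I-T_M'(1). \tag{6}$$

**Lemma 3.** *There is a real matrix $M_*$ with $\|M_*\|<1$ such that:*

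1. *$T_{M_*}(1)=I$, and $M\mapsto T_M(1)$ is a local diffeomorphism at $M_*$;*
2. *$1$ is a semisimple eigenvalue of $J_{M_*}$ of multiplicity $k$, and all other eigenvalues have modulus less than $3/4$;*
3. *$Z:=\psi_{M_*}\phi_{M_*}=\frac52I+O(\Lambda^{-2})$.*

**Proof.** Uniformly for complex $\|M\|\le2$ and $|\lambda|\ge\frac12$, the Neumann series gives

$$T_M(\lambda)=\gamma G_{00}+\frac\gamma\lambda G_{01}\Delta_MG_{10}+\frac\gamma{\lambda^2}G_{01}\Delta_MG_{11}\Delta_MG_{10}+O(\gamma\theta^3N^2).$$

The remainder is $O(\Lambda^{-2})$, and $\|\gamma G_{00}\|\le\gamma k\log N=O(\Lambda^8N^{-1/2})$. Next,

$$\gamma G_{01}\Delta_MG_{10}=\beta^{-1}S_1+M+S_2(M)=M+O(\Lambda^4N^{-1/4}).$$

In the third term, replacing both factors $\Delta_M$ by $\Delta_0$ costs $O(\gamma\theta^2N^{3/2}\Lambda^{-3})=O(\Lambda^{-2})$. Moreover,

$$\gamma G_{01}\Delta_0G_{11}\Delta_0G_{10}=\tfrac12I+2\Lambda S_3 .$$

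Since $N\ge\Lambda^{24}$, we conclude that

$$T_M(\lambda)=\frac M\lambda+\frac I{2\lambda^2}+O(\Lambda^{-2}). \tag{7}$$

The error $\mathcal E(M)=T_M(1)-M-\frac12I$ is holomorphic in $M$. By Cauchy's estimate along complex lines, its derivative is $O(\Lambda^{-2})$ on the unit ball. Thus $M\mapsto\frac12I-\mathcal E(M)$ is a contraction of the real unit ball. Its fixed point $M_*=\frac12I+O(\Lambda^{-2})$ satisfies the first assertion.

By (7),

$$\lambda I-T_{M_*}(\lambda)=f(\lambda)I+O(\Lambda^{-2}),\qquad f(\lambda)=\frac{(\lambda-1)(2\lambda^2+2\lambda+1)}{2\lambda^2}. \tag{8}$$

The zeros of $f$ other than $1$ have modulus $1/\sqrt2<3/4$. Hence $|f|$ is bounded below on $\{|\lambda|\ge\frac34,\ |\lambda-1|\ge\frac18\}$, and $J_{M_*}$ has no eigenvalue there.

Shrink the error in (8) linearly to zero. The determinant stays nonzero on $|\lambda-1|=\frac18$, so the argument principle gives exactly $k$ eigenvalues inside this circle. By (6), the $k$ columns of $\phi_{M_*}$ are independent eigenvectors for the eigenvalue $1$. This proves the second assertion. The third follows from (6), Cauchy's estimate in (8), and $f'(1)=\frac52$. ∎

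Write $\phi_*=\phi_{M_*}$ and $\psi_*=Z^{-1}\psi_{M_*}$, so that $\psi_*\phi_*=I$. For $\kappa\in\mathbb R^N$, define a symmetric bilinear map on $\mathbb R^k$ by

$$Q_\kappa(\xi,\xi')=\tfrac12\psi_*\big(\kappa\odot W\phi_*\xi\odot W\phi_*\xi'\big).$$

The next lemma uses the two choices available for each coordinate of $z$.

**Lemma 4.** *There are $z_*$ with $\operatorname{diag}\sigma'(z_*)=D_{M_*}$, and a matrix $\Phi\in\mathbb R^{k\times m}$ with columns $\Phi_1,\dots,\Phi_m$, such that for $\kappa=\sigma''(z_*)$ the vectors*

$$\Phi_a\quad(a\le m),\qquad Q_\kappa(\Phi_a,\Phi_b)\quad(a\le b\le m) \tag{9}$$

*are linearly independent.*

**Proof.** Let $e_a$ be the standard basis of $\mathbb R^m$. As rows of $\Phi$, take $e_a$ and $-e_a$ for $a\le m$, then $e_a+e_b$ for $a<b$, and finally $p$ zero rows. This gives $k$ rows, and $\|\Phi\|\le\sqrt{2k}$.

First let $\kappa$ equal $1$ on the core and $0$ on the pool. Since $D_{M_*}W\phi_*=\phi_*$, the core part of $W\phi_*\xi$ is $(s/\gamma)\xi$. Thus $Q_\kappa(\xi,\xi')$ is a fixed nonzero multiple of $Z^{-1}(\xi\odot\xi')$. After multiplication by $Z$, a linear relation among the vectors (9) reads

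$$(Z\Phi x)_j+q(\text{row }j\text{ of }\Phi)=0\qquad(j\le k)$$

for some $x\in\mathbb R^m$ and some quadratic form $q$. Subtract the equations for the rows $e_a$ and $-e_a$. By Lemma 3(3), we obtain $5|x|\le C\Lambda^{-2}\sqrt k\,|x|$, so $x=0$. Then $q$ vanishes at all $e_a$ and $e_a+e_b$, so $q=0$.

Consequently, some maximal minor of the matrix with columns (9) is a nonzero polynomial in $\kappa$. Each $\kappa_i$ enters that matrix through a term of rank at most one, so the minor is affine in each $\kappa_i$. A nonzero polynomial of this kind cannot vanish on a product of two-point sets. The two choices of $z_i$ give distinct values of $\sigma''(z_i)$. Some choice $z_*$ therefore makes the minor nonzero. ∎

**Proof of Theorem 4.** *Step 1: The input and output matrices.* Put $Q_*=Q_{\sigma''(z_*)}$ and $B_*=\psi_*D_{M_*}U$. The matrix $\psi_*D_{M_*}$ is surjective, and $\phi_*\Phi$ is injective. Hence, for $(U,V)$ outside a proper algebraic subset:

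- the $p$ columns of $B_*$ complete (9) to a basis of $\mathbb R^k$;
- the matrix $V\phi_*\Phi$ has rank $n$.

Fix such a pair, and let $(Q,B,L)$ be any quadratic system of dimension $m$. Multiplying $\Phi$ on the right by an invertible matrix, we may assume that $V\phi_*\Phi=L$. This preserves the span of each of the two families in (9), so the basis property remains true.

For each pair $(Q',B')$ of the same format as $(Q,B)$, there is now a unique $\Psi\in\mathbb R^{m\times k}$ such that

$$\Psi\Phi=I_m,\qquad\Psi Q_*(\Phi X)=Q'(X),\qquad\Psi B_*=B'. \tag{10}$$

It depends continuously on $(Q',B')$. We let $(Q',B')$ range over a closed unit ball $\mathcal B$ centred at $(Q,B)$.

*Step 2: Lowering the rank.* For small $\eta\ge0$, Lemma 3(1) provides a real matrix $M$ with

$$I-T_M(1)=\eta Z(I-\Phi\Psi). \tag{11}$$

It depends continuously on $(\eta,Q',B')$ and equals $M_*$ at $\eta=0$. Choose $z$ continuously as well, with $\operatorname{diag}\sigma'(z)=D_M$ and $z=z_*$ at $\eta=0$.

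We claim that $z$ is neutral of rank $m$ for all small $\eta>0$, uniformly on $\mathcal B$. By (6) and (11), the columns of $\phi_M\Phi$ are $m$ independent right eigenvectors of $J_M$ for the eigenvalue $1$. Likewise, the rows of

$$\psi'=\Psi Z^{-1}\psi_M$$

are left eigenvectors. By continuity, $N-k$ eigenvalues still have modulus less than $3/4$.

To find the remaining eigenvalues, put $\lambda=1+\eta\mu$. As $\eta\downarrow0$, equations (6) and (11) give

$$\eta^{-1}\big(\lambda I-T_M(\lambda)\big)\longrightarrow Z(\mu I+I-\Phi\Psi),$$

uniformly on $\mathcal B$ and for bounded complex $\mu$. Since $\Phi\Psi$ is a projection of rank $m$, the limit has determinant $(\det Z)\,\mu^m(\mu+1)^{k-m}$. By Rouché's theorem on $|\mu+1|=\frac12$, there are $k-m$ eigenvalues within $\eta/2$ of $1-\eta$. They lie in the open unit disc. All $N$ eigenvalues are accounted for, which proves the claim.

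*Step 3: Exact matching.* Put $L'=V\phi_M\Phi$. For small $\eta$ it is close to $L$, and so it has the right inverse $L'^+=L'^\top(L'L'^\top)^{-1}$. Define

$$\phi=\phi_M\Phi\,\big(I+L'^+(L-L')\big),\qquad\psi=(\psi'\phi)^{-1}\psi'.$$

The matrices $I+L'^+(L-L')$ and $\psi'\phi$ equal $I$ at $\eta=0$, so they are invertible for small $\eta$. We have $\psi\phi=I$ and $V\phi=L$. For small $\eta>0$, Step 2 shows that $\phi\psi$ is the spectral projection of $J_M$ for the eigenvalue $1$.

Let $\mathcal F_\eta(Q',B')$ denote the first two entries of (3), computed from these $z,\phi,\psi$. It is jointly continuous in $(\eta,Q',B')$. At $\eta=0$ we have $\phi=\phi_*\Phi$ and $\psi=\Psi\psi_*$, so $\mathcal F_0$ is the identity by (10). For small $\eta>0$, the continuous map

$$(Q',B')\longmapsto(Q,B)+(Q',B')-\mathcal F_\eta(Q',B')$$

therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and there $\mathcal F_\eta(Q',B')=(Q,B)$. The corresponding $z$ is neutral of rank $m$, with reduced system exactly $(Q,B,L)$. ∎

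## Appendix B. Proofs of the Applications

**Proof of Corollary 1.** By the Weierstrass theorem, we may assume that $f$ is a polynomial map. Take $F(\tau,y,u)=f(u)$ and $y_0=0$, and let $\mathcal U$ be the set of constant inputs with values in $K$. The solutions are $\tau\mapsto\tau f(x)$. Apply Theorem 1 and note that $\alpha hT\to1$ as $h\downarrow0$. ∎

**Proof of Corollary 2.** We may assume that $g$ is a polynomial curve. Apply Theorem 1 with $F(\tau,y,u)=g'(\tau)$, $y_0=g(0)$ and $\mathcal U=\{0\}$. ∎

**Proof of Corollary 3.** The states $w_j$ with $j\le T$ range over a compact set. By uniform continuity and induction on $j$, we may replace $H$ by a bounded Lipschitz approximation while changing these states arbitrarily little.

For $A>0$, choose nonnegative Lipschitz functions $\chi_1,\chi_2$ supported in the first and second halves, respectively, of the intervals $[j/T,(j+1)/T]$. Let each have integral $A$ on each of its half-intervals. Consider

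$$\dot y_2=\chi_1(\tau)\big(H(y_1,u)-y_2\big),\qquad\dot y_1=\chi_2(\tau)(y_2-y_1),\qquad y_1(0)=y_2(0)=w_0,$$

with the compact input set $\{u_{\mathbf x}:\mathbf x\in K^T\}$. Both variables are bounded by $\max(|w_0|,\sup|H|)$, so this is a task.

On the first half of interval $j$, the variable $y_1$ is constant and $y_2$ relaxes towards $H(y_1,x_j)$. On the second half, $y_2$ is constant and $y_1$ relaxes towards it. Thus

$$y_1\big((j+1)/T\big)=H\big(y_1(j/T),x_j\big)+O(e^{-A}).$$

It follows that $y_1(j/T)\to w_j$ as $A\to\infty$, uniformly in $j\le T$ and $\mathbf x\in K^T$. Fix a large $A$ and apply Theorem 1. The solutions are uniformly Lipschitz in $\tau$, so rounding $j/T$ down to a multiple of $\alpha h$ adds an error that vanishes with $h$. ∎
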